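# The Number of Criteria Needed for Stable Interior Solutions of Stochastic Mixed Vector Variational Inequality Problems with Affine Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deterministic models for stochastic mixed vector variational inequality problems are motivated by the expectation that no decision solves the problem almost surely. We examine this expectation for interior solutions of problems with $n$ variables and $m$ criteria. The data are affine in the random vector and locally Lipschitz in the decision. The support is convex, has nonempty interior, and has a lineality space of dimension $\ell\ge1$, as for a nondegenerate Gaussian vector in $\mathbb R^\ell$. Let $n\#\ell$ be the least target dimension of a nonsingular bilinear map on $\mathbb R^n\times\mathbb R^\ell$. Firstly, we bound the codimension of trilinear forms with non-isolated singularities. Secondly, we deduce that if $m\le n\#\ell$, then almost every perturbation of any problem has no interior solution. Thirdly, for $n$ large in terms of $\ell$, we show that $m>n\#\ell$ permits problems that remain solvable under all small perturbations. Finally, we settle the case $m=n+1$ for all $n\ge2$ not divisible by 16, and we show that scalarization by one deterministic weight can miss all these solutions.

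**Keywords:** stochastic mixed vector variational inequality; almost sure solution; generic solvability; nonsingular bilinear map; Hurwitz–Radon number

**MSC:** 90C33; 90C15; 15A63

## 1. Introduction

Let $D\subseteq\mathbb R^n$ be a closed convex set with nonempty interior, and let $\xi$ be a random vector with support $\Xi\subseteq\mathbb R^b$. For $j=1,\dots,m$, let $\mathbb F_j:\mathbb R^n\times\Xi\to\mathbb R^n$, and let $g_j(\cdot,\xi)$ be convex and differentiable. The stochastic mixed vector variational inequality problem (SMVVIP) of Luo, Du and Zhang [1] asks for $x\in D$ such that, almost surely,

$$\big((y-x)^T\mathbb F_j(x,\xi)+g_j(y,\xi)-g_j(x,\xi)\big)_{j=1}^m\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in D.\tag{1}$$

We call such an $x$ an interior solution if $x\in\operatorname{int}D$. In the penalized multiobjective problem that motivates [1], $D=\mathbb R^n$, so every solution is interior.

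In [1], problem (1) is replaced by the search for $x\in D$ and a weight $\lambda$ in the unit simplex $\Lambda$ such that, almost surely,

$$\sum_{j=1}^m\lambda_j\big[(y-x)^T\mathbb F_j(x,\xi)+g_j(y,\xi)-g_j(x,\xi)\big]\ge0,\qquad\forall y\in D.\tag{2}$$

Since (2) is not expected to be solvable, the authors minimize a combination of the mean and the conditional value at risk (CVaR) of its regularized gap function. Expected residual models were proposed for the same reason by Luo and Lin [2] for scalar problems, and by Zhao et al. [3] and Dong et al. [4] for vector problems.

Although [1] treats (1) and (2) as equivalent, the weight that certifies (1) may depend on $\xi$. For instance, let $D=\mathbb R$, $g=0$, $\mathbb F_1=x-\xi$ and $\mathbb F_2=x+1-\xi$, with $\xi$ uniform on $[0,1]$. Then $x=0$ solves (1), whereas (2) requires $x+\lambda_2=\xi$ almost surely. The unsolvability of (2) therefore does not decide that of (1). This leads to our question: *under Gaussian or other unbounded noise, how many criteria are needed for (1) to be solvable in a way that survives perturbation of the data?*

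In multiobjective optimization, decisions that are efficient in every scenario are called necessarily efficient or highly robust. They were introduced by Bitran [5] and are surveyed by Ide and Schöbel [6]. Goberna et al. [7] and Rahimi and Soleimani-damaneh [8] give conditions for a given decision to have this property. We know of no published threshold for their generic existence under unbounded noise.

Our answer involves nonsingular bilinear maps [9,10], which also govern typical ranks of real tensors [11]. For a fixed decision, the connection is elementary. The difficulty is that the $n$ coordinates of the decision can be used to meet up to $n$ exceptional conditions on the data, and this changes the threshold.

Under assumptions (A1) and (A2) below (convex support with lineality dimension $\ell$, and affine noise), our contributions for $\ell\ge1$ are the following.

- If $m\le n\#\ell$, then almost every perturbation of any problem has no interior solution (Theorem 3). This holds for every $n$ and rests on a codimension bound for trilinear forms (Theorem 1).
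- If $n\ge n_0(\ell)$, then problems with stable interior solutions exist exactly when $m>n\#\ell$ (Theorem 5). For $\ell\le8$, the threshold is explicit and $n_0(\ell)=272$ suffices.
- If $m=n+1$, $n\ge2$ and $16\nmid n$, then such problems exist exactly when $\ell$ is at most the Hurwitz–Radon number $\rho(n)$, apart from seven exceptional pairs $(n,\ell)$ (Corollary 1).
- Problem (2) generically has no interior solution when $m\le nb$ (Theorem 6). Hence the model of [1] can have a positive value at every interior point although (1) has a stable interior solution.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced norm of a linear or bilinear map, $\mathbf 1=(1,\dots,1)^T$, and $w<0$ means that every component of $w$ is negative. The symbol $[\zeta]$ denotes the point of projective space spanned by $\zeta\ne0$.

## 2. Preliminaries

**Definition 1** ([9]). A bilinear map $H:\mathbb R^r\times\mathbb R^s\to\mathbb R^k$ is *nonsingular* if $H(u,v)=0$ implies $u=0$ or $v=0$. The least $k$ admitting such a map is denoted by $r\#s$.

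For $n=2^{4a+c}u$ with $u$ odd and $0\le c\le3$, let $\rho(n)=8a+2^c$. This number increases strictly with the power of 2 dividing $n$. We use the following known facts; see ([9], Chapter 12).

- **(F1)** $\max\{r,s\}\le r\#s\le r+s-1$.
- **(F2)** (Hurwitz, Radon, Adams [12].) $n\#s=n$ if and only if $s\le\rho(n)$.
- **(F3)** (Hopf, Stiefel.) If $r\#s\le k$, then $\binom ki$ is even whenever $k-r<i<s$.
- **(F4)** If $s\le8$, then $n\#s=\min_{k\in\{1,2,4,8\}}k\left(\lceil n/k\rceil+\lceil s/k\rceil-1\right)$. This form of the formula follows from Plagne [13].

We make two standing assumptions.

**(A1)** The support $\Xi$ is convex and has nonempty interior. Its lineality space $L=\{v:\Xi+\mathbb Rv=\Xi\}$ has dimension $\ell$.

**(A2)** There are locally Lipschitz maps $G_{ja}:\mathbb R^n\to\mathbb R^n$ such that

$$\mathbb F_j(x,\xi)+\nabla_xg_j(x,\xi)=G_{j0}(x)+\sum_{a=1}^b\xi_aG_{ja}(x).$$

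No monotonicity is assumed. We call a problem *affine* if $g=0$ and all $G_{ja}$ are affine.

Let $\mathcal W$ be the space of bilinear maps $\mathbb R^n\times\mathbb R^{b+1}\to\mathbb R^m$. The data at $x$ define $W_x\in\mathcal W$ by

$$W_x(d,\zeta)_j=\sum_{a=0}^b\zeta_a\,d^TG_{ja}(x).$$

Adding a term $q_j+B_j\xi$ to each $\mathbb F_j$ replaces $W_x$ by $W_x+E$ for a constant $E\in\mathcal W$. We call the result the *$E$-perturbed problem*. "Almost every $E$" refers to Lebesgue measure on $\mathcal W$.

**Definition 2.** A problem is *stably solvable* if there are a compact set $U\subset\operatorname{int}D$ and $\varepsilon>0$ such that every problem whose data $W'_x$ satisfy $\sup_{x\in U}\|W'_x-W_x\|<\varepsilon$ has a solution in $U$.

Let $\mathcal K$ be the closed convex cone generated by $\{1\}\times\Xi$. Its lineality space is $\hat L=\{0\}\times L$. Define

$$\mathcal Z=\{W\in\mathcal W:\ \text{no }(d,\zeta)\in\mathbb R^n\times\mathcal K\text{ satisfies }W(d,\zeta)<0\}.$$

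Since $W(d,-\zeta)=W(-d,\zeta)$, replacing $\mathcal K$ by $\mathcal K\cup(-\mathcal K)$ does not change $\mathcal Z$.

**Lemma 1.** *A point $x\in\operatorname{int}D$ solves the SMVVIP if and only if $W_x\in\mathcal Z$.*

**Proof.** Fix $\xi$. If $y$ violates (1), then convexity of $g_j$ gives $W_x(y-x,(1,\xi))<0$. Conversely, if $W_x(d,(1,\xi))<0$, then $y=x+td$ violates (1) for small $t>0$. The set of $\xi$ admitting such a $d$ is open, so it has probability zero exactly when it misses $\Xi$. Homogeneity and continuity extend the condition from $\{1\}\times\Xi$ to $\mathcal K$. $\square$

**Lemma 2.** *Let $\mathcal S\subset\mathcal W$ be semialgebraic with codimension at least $n+1$. Then, for almost every $E$, no $x\in\operatorname{int}D$ satisfies $W_x+E\in\mathcal S$.*

**Proof.** The exceptional $E$ form the image of $\mathcal S\times\operatorname{int}D$ under the locally Lipschitz map $(W,x)\mapsto W-W_x$. The domain is a finite union of manifolds of dimension less than $\dim\mathcal W$, so the image is null. $\square$

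We count dimensions by transcendence degree. For $v\in\mathbb C^N$, define its *defect* by

$$\delta(v)=N-\operatorname{trdeg}_{\mathbb Q}\mathbb Q(v).$$

A semialgebraic set of dimension $k$ has a coordinate projection containing an open subset of $\mathbb R^k$, so it has a point of transcendence degree at least $k$. Consequently, if all its points have defect at least $h$, its codimension is at least $h$.

We also use Hopf's lemma. If $A$ and $B$ are nonzero finite-dimensional subspaces of a commutative $\mathbb C$-algebra without zero divisors, then the span $AB$ of their products satisfies

$$\dim AB\ge\dim A+\dim B-1.\tag{3}$$

Indeed, the projectivized kernel of $A\otimes B\to AB$ misses the Segre variety, whose dimension is $\dim A+\dim B-2$.

## 3. Codimension of the Solvable Data

Let $\Phi$ be a trilinear form on $\mathbb C^n\times\mathbb C^s\times\mathbb C^m$. As in the theory of hyperdeterminants [14], we call $([d],[\zeta],[\lambda])$ a *singular triple* if

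$$\Phi(\cdot,\zeta,\lambda)=0,\qquad\Phi(d,\cdot,\lambda)=0,\qquad\Phi(d,\zeta,\cdot)=0.$$

The next theorem is the main tool. The strategy of fixing a linear span and then imposing equations one at a time follows Tseng's work on hypersurfaces containing a curve [15]. Here the equations are partial derivatives of one form and cannot all be chosen independently, so an additional estimate is needed.

**Theorem 1.** *If infinitely many points $[\zeta]$ occur in singular triples of $\Phi$, then*

$$\delta(\Phi)\ge\min\{n+1,\ m+1,\ n+m-s+2\}.$$

**Proof.** Choose an irreducible component $C$ of the variety of singular triples on which $[\zeta]$ is not constant. Let $p_1,p_2,p_3$ be the dimensions of the linear spans of the vectors $d,\zeta,\lambda$ occurring in $C$. Then $p_2\ge2$.

Suppose first that $p_1=p_3=1$. Then one pair $(d,\lambda)$ is singular together with every $\zeta$ in a two-dimensional subspace. This imposes $2m+2(n-1)+(s-2)$ independent linear equations on $\Phi$. The two points and the subspace depend on $(n-1)+(m-1)+2(s-2)$ parameters. Hence $\delta(\Phi)\ge n+m-s+2$.

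In the remaining case, the first and third factors play symmetric roles. It therefore suffices to prove that $\delta(\Phi)\ge n+1$ when $p_3\ge\max\{p_1,2\}$. Write $p=p_1$.

(i) *Splitting the form.* After permuting coordinates, the span $P$ of the vectors $d$ is a graph over the first $p$ coordinates, described by $p(n-p)$ parameters. Use this to identify $P$ with $\mathbb C^p$. Let $\Phi_0$ be the restriction of $\Phi$ to $P\times\mathbb C^s\times\mathbb C^m$, and put

$$\phi_i(\zeta,\lambda)=\Phi(e_{p+i},\zeta,\lambda),\qquad i=1,\dots,n-p.$$

The form $\Phi$ is a polynomial function of $\Phi_0$, the $\phi_i$ and the graph parameters. Every point of $C$ is a singular triple of $\Phi_0$ and a zero of every $\phi_i$.

Let $V_0$ be an irreducible component of the variety of singular triples of $\Phi_0$ that contains $C$. Recursively, let $V_i$ be an irreducible component of $V_{i-1}\cap\{\phi_i=0\}$ that contains $C$. Then $V_i$ is defined over the algebraic closure $k_i\subset\mathbb C$ of the field generated by the coefficients of $\Phi_0,\phi_1,\dots,\phi_i$.

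Call step $i$ *idle* if $\phi_i$ vanishes on $V_{i-1}$, in which case $V_i=V_{i-1}$. Otherwise call it a *cut*. If there are $e$ idle steps and $c$ cuts, then $c+e=n-p$.

The multihomogeneous coordinate ring of $V_i$ has no zero divisors. In this ring, let $A^i_1,A^i_2,A^i_3$ be the spaces of linear forms in $d,\zeta,\lambda$, and set

$$t_i=\dim A^i_1A^i_2A^i_3,\qquad u_i=\dim A^i_2+\dim A^i_3.$$

Since $C\subseteq V_i$, we have $\dim A^i_1=p$, $\dim A^i_2\ge2$ and $\dim A^i_3\ge\max\{p,2\}$.

(ii) *Counting parameters.* We claim that $\operatorname{trdeg}k_0\le psm-t_0$. The derivations of $k_0$ form a $k_0$-vector space of dimension $\operatorname{trdeg}k_0$. Each derivation $\partial$ is determined by the form $\partial\Phi_0$ obtained by applying it to the coefficients of $\Phi_0$.

Extend $\partial$ to the field generated over $k_0$ by a generic point $(d,\zeta,\lambda)$ of the cone over $V_0$, and apply it to the identity $\Phi_0(d,\zeta,\lambda)=0$. All partial derivatives of $\Phi_0$ vanish at this point, so $(\partial\Phi_0)(d,\zeta,\lambda)=0$. Thus $\partial\Phi_0$ vanishes on $V_0$. Such forms constitute a space of dimension $psm-t_0$, which proves the claim.

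At an idle step, $\phi_i$ lies in the space of bilinear forms vanishing on $V_{i-1}$. This space is defined over $k_{i-1}$. By (3), its codimension is at least $u_{i-1}-1\ge p+1$. Hence an idle step raises the transcendence degree by at most $sm-p-1$, while a cut raises it by at most $sm$. Including the $p(c+e)$ graph parameters, we obtain

$$\delta(\Phi)\ge t_0+e(p+1)-p(c+e)=t_0-pc+e.\tag{4}$$

(iii) *The effect of a cut.* We show that every cut satisfies

$$t_{i-1}-t_i\ge p+u_{i-1}-u_i.\tag{5}$$

The left side is the dimension of the kernel of the restriction of trilinear forms from $V_{i-1}$ to $V_i$. Let $N_2$ and $N_3$ be the kernels of $A_2^{i-1}\to A_2^i$ and $A_3^{i-1}\to A_3^i$. Then $u_{i-1}-u_i=\dim N_2+\dim N_3$.

If $N_2=N_3=0$, the kernel contains $\phi_iA_1^{i-1}$, which has dimension $p$. If $N_3\ne0$, it contains $A_1^{i-1}A_2^{i-1}N_3$. By (3), this space has dimension at least

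$$p+(\dim A_2^i+\dim N_2)+\dim N_3-2\ge p+\dim N_2+\dim N_3.$$

If $N_2\neq0$, the same argument applies with the indices 2 and 3 exchanged. This proves (5).

Summing (5) over the cuts, and using $t_{n-p}\ge p+u_{n-p}-2$ from (3), gives

$$t_0\ge pc+p+u_0-2.\tag{6}$$

(iv) *The number of cuts.* The projection of $V_0$ to the coordinates $([\zeta],[\lambda])$ has dimension at most $u_0-2$. Each cut lowers the dimension of this projection, because $\phi_i$ depends only on $(\zeta,\lambda)$. The last projection has positive dimension, because it contains the projection of $C$. Hence $c\le u_0-3$. Together with (4) and (6), this yields

$$\delta(\Phi)\ge p+u_0-2+e\ge p+1+c+e=n+1.\qquad\square$$

**Remark 1.** For $s=2$ and $m=n$, the forms in Theorem 1 are the singular square matrix pencils. These have codimension $n+1$ by Waterhouse [16], so the bound is attained in this case.

We now return to real data. Let $\mathcal Z_0$ be the set of bilinear maps $\mathbb R^n\times\mathbb R^{\ell+1}\to\mathbb R^m$ that take no value $w<0$. It is semialgebraic by the Tarski–Seidenberg theorem.

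**Theorem 2.** *Let $\ell\ge1$. The set $\mathcal Z_0$ has codimension at least $n+1$ in each of the following cases:*

*(a) $m\le n\#\ell$;*

*(b) for some $k\in\{1,\dots,n\}$, we have $\max\{n,\ell\}\le m\le(n-k+1)\#(\ell+1)$ and $k(m-n+k)>n+\ell$.*

**Proof.** Appending an arbitrary component to a map in $\mathcal Z_0$ preserves its defining property. Hence the codimension does not increase with $m$, and in case (a) we may assume $m=n\#\ell$. In both cases, we then have $m\ge\max\{n,\ell\}$.

Let $W\in\mathcal Z_0$. We prove that $\delta(W)\ge n+1$. Put

$$\Sigma=\{[\zeta]\in\mathbb{RP}^{\ell}:\ W(\cdot,\zeta)\text{ is not injective}\}.$$

Suppose that $W(d,\zeta)=0$ with $d,\zeta\ne0$. The derivative of $W$ at $(d,\zeta)$ is not onto, since otherwise the range of $W$ would contain a neighborhood of zero. Choose $\lambda\ne0$ orthogonal to the range of this derivative. Then $([d],[\zeta],[\lambda])$ is a singular triple of the form $\lambda^TW(d,\zeta)$. If $\Sigma$ is infinite, Theorem 1 with $s=\ell+1$ therefore gives $\delta(W)\ge n+1$.

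Now let $\Sigma$ be finite, and let $\overline W$ be the induced map into $\mathbb R^m/\mathbb R\mathbf 1\cong\mathbb R^{m-1}$. If $W(d,\zeta)=t\mathbf 1$ with $t\ne0$, then one of $W(\pm d,\zeta)$ is negative. Thus $\overline W$ and $W$ have the same zeros.

In case (a), choose a hyperplane of $\mathbb R^{\ell+1}$ avoiding $\Sigma$. Restricting $\overline W$ to it gives a nonsingular map $\mathbb R^n\times\mathbb R^\ell\to\mathbb R^{m-1}$, contrary to $m=n\#\ell$. So $\Sigma$ cannot be finite.

In case (b), suppose that all the kernels of $W(\cdot,\zeta)$ with $[\zeta]\in\Sigma$ have dimension less than $k$. Some subspace of $\mathbb R^n$ of dimension $n-k+1$ meets each of them trivially. Restricting $\overline W$ to it gives $(n-k+1)\#(\ell+1)\le m-1$, a contradiction. Hence $W(\cdot,\zeta)$ vanishes on a $k$-dimensional subspace for some $\zeta\neq0$. These are $km$ independent linear equations depending on $k(n-k)+\ell$ parameters. Therefore $\delta(W)\ge k(m-n+k)-\ell\ge n+1$. $\square$

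## 4. Solvability Analysis

We first derive nonexistence from Theorem 2 and construct stably solvable problems. We then combine the two results and compare (1) with the bi-criteria model.

### 4.1. Generic Nonexistence and Stable Existence

**Theorem 3.** *Suppose that (A1) and (A2) hold with $\ell\ge1$, and that condition (a) or (b) of Theorem 2 is satisfied. Then, for almost every $E$, the $E$-perturbed problem has no interior solution. In particular, no problem is stably solvable.*

**Proof.** Take $\xi^0\in\Xi$. The subspace $\mathbb R(1,\xi^0)+\hat L$ has dimension $\ell+1$ and lies in $\mathcal K\cup(-\mathcal K)$. Restricting the second argument to this subspace defines a linear surjection on $\mathcal W$ that maps $\mathcal Z$ into $\mathcal Z_0$. By Theorem 2, $\mathcal Z$ is contained in a semialgebraic set of codimension at least $n+1$. Lemmas 1 and 2 give the conclusion. $\square$

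**Theorem 4.** *Under (A1), a stably solvable affine problem exists in each of the following cases:*

*(a) $\ell\ge0$ and $m>n\#(\ell+1)$;*

*(b) $\ell\ge1$ and $n=n_1+n_2$ with $n_1,n_2\ge1$, where, for $k_1=n_1\#\ell$,*

$$\rho(n_2)\ge\ell+1,\qquad m>k_1+n_2,\qquad n\ge n_1(k_1+1).$$

*If $\Xi=\mathbb R^b$, one can take $\mathbb F_j(x,\xi)=M_jx+q_j+B_j\xi$ with every $M_j$ symmetric positive definite.*

**Proof.** Translate $D$ so that $0\in\operatorname{int}D$. The cone $\mathcal K\cap\hat L^\perp$ is closed and pointed, so some $v\in\hat L^\perp$ satisfies $v^T\zeta\ge\|\zeta\|$ on it. Define

$$\pi\zeta=(v^T\zeta,\operatorname{proj}_{\hat L}\zeta)\in\mathbb R\times\hat L\cong\mathbb R^{\ell+1}.$$

Then $\|\pi\zeta\|\ge\|\zeta\|$ on $\mathcal K$. If $\Xi=\mathbb R^b$, we take $\pi=I$ and replace $\mathcal K$ by $\mathbb R^{b+1}$, which does not change $\mathcal Z$.

Let $J:\mathbb R^{m-1}\to\mathbf 1^\perp$ be a linear isometry. Every $w\in\mathbf 1^\perp$ satisfies $\max_jw_j\ge\|w\|/(2m)$. Hence, if $W^0$ takes values in $\mathbf 1^\perp$, then

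$$\|W(d,\zeta)-W^0(d,\zeta)\|\le\frac{\|W^0(d,\zeta)\|}{2m}\ \text{ on }\mathbb R^n\times\mathcal K\quad\Longrightarrow\quad W\in\mathcal Z.\tag{7}$$

(a) Choose a nonsingular $H:\mathbb R^n\times\mathbb R^{\ell+1}\to\mathbb R^{m-1}$, and put $W^0(d,\zeta)=JH(d,\pi\zeta)$. By compactness of the unit spheres, $\|W^0(d,\zeta)\|\ge\kappa\|d\|\|\zeta\|$ on $\mathbb R^n\times\mathcal K$ for some $\kappa>0$. By (7), $W^0\in\operatorname{int}\mathcal Z$. The problem with data $W_x(d,\zeta)_j=W^0(d,\zeta)_j+\zeta_0d^Tx$ is thus stably solvable, with $U=\{0\}$.

(b) Adding criteria preserves solutions, so we may assume $m=k_1+n_2+1$.

(i) *The reference map.* Choose a unit vector $\zeta^*$ with $\mathcal K+\mathbb R\zeta^*=\mathcal K$. If $\Xi=\mathbb R^b$, take $\zeta^*=(1,0,\dots,0)$; otherwise take $\zeta^*\in\hat L$. Write $\zeta'=\zeta-(\zeta^T\zeta^*)\zeta^*$. Let $\pi'$ be $\pi$ followed by the orthogonal projection onto $(\pi\zeta^*)^\perp\cong\mathbb R^\ell$. For $\zeta\in\mathcal K$,

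$$\|\pi'\zeta\|=\min_t\|\pi(\zeta+t\zeta^*)\|\ge\|\zeta'\|.$$

Choose nonsingular maps $H_1:\mathbb R^{n_1}\times\mathbb R^\ell\to\mathbb R^{k_1}$ and $H_2:\mathbb R^{n_2}\times\mathbb R^{\ell+1}\to\mathbb R^{n_2}$. The second exists by (F2). For $d=(d_1,d_2)$, put

$$W^0(d,\zeta)=J\big(H_1(d_1,\pi'\zeta),\,H_2(d_2,\pi\zeta)\big).$$

For some $\kappa>0$, we have

$$\|W^0(d,\zeta)\|\ge\kappa\big(\|d_1\|\|\zeta'\|+\|d_2\|\|\zeta\|\big)\quad\text{on }\mathbb R^n\times\mathcal K.\tag{8}$$

(ii) *Equations that imply membership in $\mathcal Z$.* Let $Y_2=J(\{0\}\times\mathbb R^{n_2})$ and $Y_1=Y_2^\perp$. Then $\dim Y_1=k_1+1$ and $\mathbf 1\in Y_1$. Write the linear map

$$W(\cdot,\zeta^*):\mathbb R^{n_1}\oplus\mathbb R^{n_2}\to Y_1\oplus Y_2$$

in blocks $T_{11},T_{12},T_{21},T_{22}$. At $W^0$, the block $T_{22}$ is invertible and the other blocks vanish. The Schur complement

$$S(W)=T_{11}-T_{12}T_{22}^{-1}T_{21}$$

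is therefore smooth near $W^0$. We claim that $S(W)=0$ implies $W\in\mathcal Z$ when $W$ is sufficiently close to $W^0$.

Set $\widetilde W(d,\zeta)=W\big((d_1,\,d_2-T_{22}^{-1}T_{21}d_1),\zeta\big)$ and $\Delta=\widetilde W-W^0$. If $S(W)=0$, then $\Delta((d_1,0),\zeta^*)=0$ for all $d_1$. Hence

$$\Delta(d,\zeta)=\Delta((d_1,0),\zeta')+\Delta((0,d_2),\zeta).$$

By (8), $\|\Delta(d,\zeta)\|\le\kappa^{-1}\|\Delta\|\,\|W^0(d,\zeta)\|$ on $\mathbb R^n\times\mathcal K$. Since $\|\Delta\|\to0$ as $W\to W^0$, implication (7) gives $\widetilde W\in\mathcal Z$. The change of the variable $d$ is invertible, so $W\in\mathcal Z$.

(iii) *Solving these equations by the choice of $x$.* Let $w^0=\mathbf 1/\sqrt m,w^1,\dots,w^{k_1}$ be an orthonormal basis of $Y_1$. Since $n\ge n_1(k_1+1)$, we may define

$$R_l=\sum_{i=1}^{n_1}\big(e_ie_{ln_1+i}^T+e_{ln_1+i}e_i^T\big)\quad(1\le l\le k_1),\qquad M_j=I+\frac1{2k_1}\sum_{l=1}^{k_1}w^l_jR_l.$$

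As $\|R_l\|=1$, each $M_j$ is symmetric positive definite. Consider the affine problem with data

$$W_x(d,\zeta)_j=W^0(d,\zeta)_j+(\zeta^T\zeta^*)\,d^TM_jx.$$

When $\Xi=\mathbb R^b$, this problem has the additive form stated in the theorem.

The entry of $T_{11}$ in row $l$ and column $i$ is $\sum_jw_j^le_i^TM_jx$. It equals $\sqrt m\,x_i$ for $l=0$, and $x_{ln_1+i}/(2k_1)$ for $l\ge1$. The blocks $T_{12}$ and $T_{21}$ are $O(\|x\|)$. Hence, on the span $X$ of the first $n_1(k_1+1)$ coordinate vectors,

$$S(W_x)=Qx+O(\|x\|^2),$$

where $Q$ is a linear isomorphism.

Choose a closed ball $U\subset X\cap\operatorname{int}D$ about zero, of radius $\eta>0$, so small that step (ii) applies in a neighborhood of $\{W_x:x\in U\}$ and $\|x-Q^{-1}S(W_x)\|\le\eta/2$ on $U$. If $W'_x$ is uniformly close enough to $W_x$ on $U$, the continuous map $x\mapsto x-Q^{-1}S(W'_x)$ sends $U$ into itself. By Brouwer's theorem, it has a fixed point $x$, at which $S(W'_x)=0$. By step (ii) and Lemma 1, this point solves the perturbed problem. $\square$

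### 4.2. The Threshold

**Theorem 5.** *For every $\ell\ge1$, there is $n_0(\ell)$ with the following property. Under (A1), if $n\ge n_0(\ell)$, then a stably solvable problem satisfying (A2) exists if and only if*

$$m>n\#\ell.$$

*For $\ell\le8$, one can take $n_0(\ell)=272$, and $n\#\ell$ is given by (F4).*

**Proof.** Necessity follows from Theorem 3. For sufficiency, fix a power of two $N$ with $\rho(N)\ge\ell+1$. Direct sums of nonsingular maps give

$$(n+N)\#\ell\le n\#\ell+N.$$

The nonnegative integers $n\#\ell-n$ are thus nonincreasing along each residue class modulo $N$, and so they are eventually constant on it. Consequently, there is $n_*$ such that every $n>n_*$ can be written as $n=n_1+n_2$, where $1\le n_1\le n_*$, $n_2$ is a positive multiple of $N$, and

$$n\#\ell=n_1\#\ell+n_2.$$

By (F1), Theorem 4(b) applies whenever $m>n\#\ell$ and $n\ge n_*(n_*+\ell)$.

For $\ell\le8$, formula (F4) allows $N=n_*=16$ and gives $n_1\#\ell\le16$. Hence $n\ge16\cdot17$ suffices. $\square$

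By (F1) and Theorem 3, at least $n+1$ criteria are always necessary when $\ell\ge1$. We next examine this smallest number, including small dimensions.

**Corollary 1.** *Assume (A1) with $\ell\ge1$. Let $m=n+1$ and $n=2^\nu u\ge2$, with $u$ odd. Stably solvable problems satisfying (A2) exist if $\ell<\rho(n)$, or if $\ell=\rho(n)$ and $u>2^\nu$. They do not exist if $\ell>\rho(n)$. When $16\nmid n$, they exist if and only if $\ell\le\rho(n)$ and*

$$(n,\ell)\notin\{(2,2),\ (4,4),\ (12,4),\ (8,8),\ (24,8),\ (40,8),\ (56,8)\}.$$

**Proof.** The cases $\ell<\rho(n)$ and $\ell>\rho(n)$ follow from (F2), together with Theorems 4(a) and 3, respectively.

Let $\ell=\rho(n)$ and $u>2^\nu$. Put $n_1=2^\nu$ and $n_2=2^\nu(u-1)$. Then $k_1=2^\nu$ by (F2), and $\rho(n_2)\ge\ell+1$ because $2^{\nu+1}$ divides $n_2$. Moreover, $n\ge2^\nu(2^\nu+1)$. Hence Theorem 4(b) applies.

It remains to consider $\nu\le3$, $\ell=\rho(n)=2^\nu$ and $u<2^\nu$. These are exactly the seven listed pairs. By Lucas' theorem, $\binom n\ell$ is odd, so (F3) gives

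$$(n-\ell+1)\#(\ell+1)\ge n+1.$$

Also $\ell(\ell+1)>n+\ell$. Thus condition (b) of Theorem 2 holds with $k=\ell$, and Theorem 3 applies. $\square$

The exceptional pairs satisfy $m>n\#\ell$. They show that the restriction on $n$ in Theorem 5 cannot be removed.

**Remark 2.** The restriction to interior solutions is also necessary. Let $D=\mathbb R^n_+$, $g=0$ and $m=b+1$, and let $v_1,\dots,v_m$ be the vertices of a simplex in $\mathbb R^b$ centered at zero. Set $\mathbb F_j=x+(1+v_j^T\xi)\mathbf 1$. For some $\kappa>0$ and all $y\in D$,

$$\max_jy^T\mathbb F_j(0,\xi)\ge\kappa\|y\|(1+\|\xi\|).$$

The corner $x=0$ therefore solves all nearby problems, whatever the value of $n$.

### 4.3. Consequences for the Bi-Criteria Model

For $\alpha>0$, the regularized gap function of (2) is

$$h(x,\lambda,\xi)=\max_{y\in D}\Big\{\sum_{j=1}^m\lambda_j\big[(x-y)^T\mathbb F_j(x,\xi)+g_j(x,\xi)-g_j(y,\xi)\big]-\frac\alpha2\|x-y\|^2\Big\}.$$

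For $r\in[0,1]$ and $\beta\in(0,1)$, the model of [1] minimizes

$$\theta(x,\lambda)=(1-r)\,\mathbb E[h(x,\lambda,\xi)]+r\,\mathrm{CVaR}_\beta[h(x,\lambda,\xi)]$$

over $D\times\Lambda$.

**Theorem 6.** *Assume (A1) and (A2), and let $m\le nb$. For almost every $E$, the $E$-perturbed version of (2) has no interior solution, and its objective $\theta$ is positive on $\operatorname{int}D\times\Lambda$.*

**Proof.** At $x\in\operatorname{int}D$, both the inequality in (2) and the equation $h(x,\lambda,\xi)=0$ are equivalent to $\lambda^TW_x(\cdot,(1,\xi))=0$. Since $\Xi$ has nonempty interior, this holds almost surely only if $\lambda^TW_x$ vanishes identically.

The maps $W$ with $\lambda^TW=0$ for some $\lambda\in\Lambda$ form a semialgebraic set of codimension at least

$$n(b+1)-(m-1)\ge n+1.$$

Lemma 2 shows that almost every perturbed problem avoids this set. Since $h\ge0$ and $\theta\ge\mathbb E[h]$, the positivity of $\theta$ follows. $\square$

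**Remark 3.** Apply Theorem 6 to a stably solvable problem with $m\le nb$. Almost every small perturbation then has an interior solution of (1), but none of (2). For example, with $n=72$ and eight independent Gaussian factors, 73 criteria permit stable solvability of (1), whereas (2) generically needs at least 577. The discrepancy disappears if $h$ is replaced by $\min_{\lambda\in\Lambda}h$ before the mean and the CVaR are taken. By ([1], Theorem 2), this residual vanishes exactly when (1) holds at the given $\xi$.

**Remark 4.** The compact approximation in [1] truncates the sample space to a ball, for which $\ell=0$. By Theorem 4(a), each fixed truncation of a nondegenerate Gaussian vector admits stably solvable problems with $m=n+1$. If $b>\rho(n)$, Theorem 3 shows that almost every perturbation of these problems has no interior solution under the full distribution.

## 5. Conclusions

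For affine noise whose convex support has nonempty interior and lineality dimension $\ell\ge1$, interior solutions of the SMVVIP are generically absent when $m\le n\#\ell$. For $n\ge n_0(\ell)$, one more criterion permits stable solutions. The threshold is then at most $n+\ell$, while scalarization by one deterministic weight generically requires more than $nb$ criteria.

We have not determined the threshold for all $n<n_0(\ell)$, and our $n_0(\ell)$ is not explicit for $\ell>8$. For $m=n+1$ and $n\ge2$, the only cases left open are $n=2^\nu u$ with $\nu\ge4$, $u<2^\nu$ odd and $\ell=\rho(n)$. Solutions on the boundary of $D$ require a separate analysis.

## References

1. Luo, M.; Du, M.; Zhang, Y. Deterministic bi-criteria model for solving stochastic mixed vector variational inequality problems. *Mathematics* **2023**, *11*, 3376.
2. Luo, M.J.; Lin, G.H. Expected residual minimization method for stochastic variational inequality problems. *J. Optim. Theory Appl.* **2009**, *140*, 103–116.
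3. Zhao, Y.; Zhang, J.; Yang, X.; Lin, G.H. Expected residual minimization formulation for a class of stochastic vector variational inequalities. *J. Optim. Theory Appl.* **2017**, *175*, 545–566.
4. Dong, D.D.; Tang, G.J.; Qiu, H.M. On the unconstrained optimization reformulations for a class of stochastic vector variational inequality problems. *J. Inequal. Appl.* **2023**, doi:10.1186/s13660-023-03011-2.
5. Bitran, G.R. Linear multiple objective problems with interval coefficients. *Manag. Sci.* **1980**, *26*, 694–706.
6. Ide, J.; Schöbel, A. Robustness for uncertain multi-objective optimization: A survey and analysis of different concepts. *OR Spectrum* **2016**, *38*, 235–271.
7. Goberna, M.A.; Jeyakumar, V.; Li, G.; Vicente-Pérez, J. Robust solutions to multi-objective linear programs with uncertain data. *Eur. J. Oper. Res.* **2015**, *242*, 730–743.
8. Rahimi, M.; Soleimani-damaneh, M. Characterization of highly robust solutions in multi-objective programming in Banach spaces. *arXiv* **2025**, arXiv:2501.06640.
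9. Shapiro, D.B. *Compositions of Quadratic Forms*; De Gruyter: Berlin, Germany, 2000.
10. Frick, F.; Harrison, M. Spaces of embeddings: Nonsingular bilinear maps, chirality, and their generalizations. *arXiv* **2020**, arXiv:2010.11996.
11. Sumi, T.; Miyazaki, M.; Sakata, T. Typical ranks for $m\times n\times(m-1)n$ tensors with $m\le n$. *Linear Algebra Appl.* **2013**, *438*, 953–958.
12. Adams, J.F. Vector fields on spheres. *Ann. Math.* **1962**, *75*, 603–632.
13. Plagne, A. Additive number theory sheds extra light on the Hopf–Stiefel $\circ$ function. *Enseign. Math.* **2003**, *49*, 109–116.
14. Gelfand, I.M.; Kapranov, M.M.; Zelevinsky, A.V. *Discriminants, Resultants, and Multidimensional Determinants*; Birkhäuser: Boston, MA, USA, 1994.
15. Tseng, D. Collections of hypersurfaces containing a curve. *Int. Math. Res. Not.* **2020**, *2020*, 3927–3977.
16. Waterhouse, W.C. The codimension of singular matrix pairs. *Linear Algebra Appl.* **1984**, *57*, 227–245.
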